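# Optimal decorrelation by evenly distributed inhibition in sparse linear circuits

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrent inhibition reduces the correlations caused by shared input. In a random linear circuit with $K$ connections per neuron, the mean correlation at zero lag is of order $K^{-1/2}$. We ask how small it can become when the wiring and the synaptic strengths are chosen by design. We consider large, purely inhibitory linear circuits without self-connections, driven by shared and private white noise, in which each neuron sends and receives at most $K$ connections. We require that the mean variance stay bounded, and that no neuron receive more than a fixed multiple of the average inhibition. Under these conditions we prove that the smallest mean correlation is of order $K^{-3}$. It is of order $K^{-2}$ if the circuit has no oscillating modes, and $K^{-1}$ if the connectivity is a normal matrix. We also determine the trade-off between oscillation and correlation that joins the first two laws. Each of these lower bounds is matched, up to a constant factor, by an explicit circuit. In the same class, synapses of equal strength cannot do better than order $K^{-2}$, so the optimum requires heterogeneous strengths.

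## 1 Introduction

Nearby cortical neurons share much of their input, yet their activity can be almost uncorrelated (Ecker et al., 2010). A common explanation is that inhibitory feedback follows the shared fluctuations and cancels them (Renart et al., 2010; Tetzlaff et al., 2012). Bernacchia and Wang (2013) calculated this effect in a linear circuit with random connections. They obtained a zero-lag correlation of order $K^{-1/2}$, and stressed that the relevant parameter is the number of connections $K$, even when the number of neurons $N$ is infinite. This suggests regarding connections as a resource, and asking how much decorrelation $K$ of them can provide.

In their model the correlation is inversely proportional to the total inhibition received by a neuron. This total cannot be raised at will, because a sparse random circuit loses stability when its synapses exceed order $K^{-1/2}$. Structured circuits can do better. Densely connected, tightly balanced networks use feedback of order $K$ (Boerlin et al., 2013; Kadmon et al., 2020), which corresponds to a correlation of order $K^{-1}$. Similarly, complete graphs tolerate the strongest coupling among undirected competitive networks (Mooij et al., 2026). Other studies have shown how structure can increase correlations (Darshan et al., 2018), and have optimized symmetric networks of oscillators for noise suppression (Ronellenfitsch et al., 2018). We know of no earlier sparse inhibitory circuit without self-connections that improves on $K^{-1}$ at bounded variance as $N\to\infty$, and of no limit valid for general directed wiring.

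The difficulty is that the eigenvalues of a directed circuit do not determine its variance, since activity can be amplified by feed-forward interactions between modes (Murphy and Miller, 2009; Hennequin et al., 2012). Moreover, the eigenvalue bounds that sparseness imposes on undirected graphs fail for general directed graphs (Parzanchevski, 2018).

Here we find the optimal order of magnitude for purely inhibitory linear circuits with bounded variance and evenly distributed inhibition, as defined in Methods. The optimum is $K^{-3}$. Starting from $K^{-1}$, one factor of $K$ is gained by non-normal connectivity and one more by fast damped oscillations.

## Methods

We use the linear model of Bernacchia and Wang (2013), with time in units of the neuronal time constant:

$$
\frac{d\mathbf x}{dt}=-M\mathbf x+\boldsymbol\eta(t),\qquad M=I+A,\qquad \overline{\eta_i(t)\eta_j(t')}=2(\delta_{ij}+\rho)\,\delta(t-t').\tag{1}
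$$

Here $A_{ij}$ is the strength with which neuron $j$ inhibits neuron $i$. The input $\boldsymbol\eta$ is a centered white noise, and $\rho>0$ is the ratio of its shared to its private power. In their notation $A=-G$ and $\rho=k_{ext}g_{ext}^2/\lambda_{ext}^2$. Up to a choice of units, our input covariance is theirs averaged over the external connections.

The circuit is stable if all eigenvalues $\mu_1,\dots,\mu_N$ of $M$ have positive real part. Its stationary covariance is then

$$
Q=P+2\rho\int_0^\infty e^{-Mt}\mathbf 1\mathbf 1^\dagger e^{-M^\dagger t}dt,\qquad P=2\int_0^\infty e^{-Mt}e^{-M^\dagger t}dt,\tag{2}
$$

where $\dagger$ is the transpose and $\mathbf 1$ is the vector of ones. As in the original study, the mean correlation $R$ is the mean covariance divided by the mean variance. We also define the gain $V$ of the private noise:

$$
R=\frac{\sum_{i\ne j}Q_{ij}}{(N-1)\operatorname{Tr}Q},\qquad V=\frac{\operatorname{Tr}P}{N}.\tag{3}
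$$

Fix $\kappa\ge1$ and $V_0>1$. We call a circuit *admissible* if it satisfies four conditions.

1. **Inhibition without self-connections.** $A_{ij}\ge0$ and $A_{ii}=0$.
2. **Sparseness.** Every row and every column of $A$ has at most $K$ nonzero entries.
3. **Evenly distributed inhibition.** The largest row sum, $J=\max_i\sum_jA_{ij}$, is at most $\kappa$ times the mean row sum.
4. **Bounded variance.** The circuit is stable and $\operatorname{Tr}Q/N\le V_0$.

No absolute bound is imposed on synaptic strengths. Condition 4 excludes circuits that lower $R$ merely by inflating the private noise, as a random circuit does near instability.

To measure oscillations we use the index

$$
q=\frac1N\sum_i|\mu_i|.\tag{4}
$$

Since $\sum_i\operatorname{Re}\mu_i=N$, this is the average of $|\mu_i|/\operatorname{Re}\mu_i$ weighted by the decay rates. It equals one exactly when all eigenvalues are real. It is large when modes complete many cycles before they decay.

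We denote by $R_*(K,q_0)$ the lower limit, as $N\to\infty$, of the infimum of $R$ over admissible circuits of $N$ neurons with $q\le q_0$. The value $q_0=\infty$ places no restriction on oscillations.

## Results

Our main result is the following.

**Theorem.** *There are positive constants $c,C,K_0$, depending only on $\rho,\kappa,V_0$, such that for all $K\ge K_0$ and $1\le q_0\le\infty$ the smallest correlation of admissible circuits satisfies*

$$
\frac{c}{K^2\min(q_0,K)}\ \le\ R_*(K,q_0)\ \le\ \frac{C}{K^2\min(q_0,K)}.\tag{5}
$$

*If the infimum is taken instead over admissible circuits with normal $A$, it lies between $c/K$ and $C/K$. If it is taken over admissible circuits whose synapses all have the same strength, it is at least $c/K^2$.*

The table compares these laws with the random circuit.

| Connectivity | Total inhibition $J$ | Mean correlation |
|---|---|---|
| Random (Bernacchia and Wang, 2013) | $K^{1/2}$ | $K^{-1/2}$ |
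| Best admissible, normal | $K$ | $K^{-1}$ |
| Best admissible, real eigenvalues | $K^2$ | $K^{-2}$ |
| Best admissible | $K^3$ | $K^{-3}$ |

The exponents do not depend on $V_0$. The order $K^{-3}$ can therefore be reached with a variance arbitrarily close to the private variance of an isolated neuron.

The lower bounds come from inequalities valid at every $N\ge2$ and every $K$. First, a small correlation requires strong inhibition. Every admissible circuit satisfies (see Appendix 1)

$$
R\ge\frac{\rho}{2V_0(1+J)}-\frac1{N-1}.\tag{6}
$$

Second, strong and sparse inhibition amplifies the private noise:

$$
1+J\le V\,\big[16\kappa^2(K+1)\big]^3,\tag{7}
$$

$$
1+J\le q\sqrt V\,\big[9\kappa^2(K+1)\big]^2.\tag{8}
$$

If $A$ is normal, for example symmetric, we have the stronger bound

$$
1+J\le2\kappa^2(K+1).\tag{9}
$$

Since $V\le V_0$, Eqs. (6)–(9) give the lower bounds in the theorem, except the one for equal strengths. That bound needs an additional arithmetic argument, also given in Appendix 1.

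The exponents have a simple heuristic explanation, which is not used in the proofs. Sparse inhibition of total strength $J$ cannot act on the population average alone. At best, it also creates feed-forward couplings of size $J$ between about $N/K$ pairs of modes. If the two modes of a pair decay at rate $r$ and differ in frequency by $\omega$, the receiving mode acquires a variance of order $J^2/[r(r^2+\omega^2)]$. Condition 4 allows this variance to be of order $K$.

The decay rates sum to $N$, so $r$ is at most of order $K$. Without oscillations this gives $J\lesssim K^2$. Oscillations help by detuning the two modes, but the inhibitory sign of the connections limits $\omega^2$ to order $JK$. This gives $J\lesssim K^3$.

### Circuits that reach the limit

In all our constructions every neuron receives exactly the same total inhibition, $A\mathbf 1=J\mathbf 1$. Eq. (2) then becomes

$$
Q=P+\frac{\rho}{1+J}\mathbf 1\mathbf 1^\dagger.\tag{10}
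$$

We build one finite module and take many copies of it, all driven by the same shared input. The matrix $P$ is block diagonal, and $V\ge1$ (see Appendix 1). Hence, as the number of copies grows,

$$
R\longrightarrow\frac{\rho}{(1+J)V+\rho}\le\frac{\rho}{1+J}.\tag{11}
$$

Neurons in different modules have cross-covariance $\rho\,e^{-(1+J)|t|}/(1+J)$, so the duration of their correlation scales in the same way as its magnitude. It remains to find modules with large $J$ and bounded $V$.

For the order $K^{-1}$, take $K+1$ neurons that all inhibit each other with strength $\alpha<1$. This module is symmetric, with $J=\alpha K$ and $V\le1/(1-\alpha)$. It is admissible when $\alpha$ is small and $K$ is large.

For the order $K^{-2}$, label the neurons by ordered pairs of distinct letters, from an alphabet of size proportional to $K$. Neuron $(a,b)$ is inhibited by the neurons $(b,e)$ with strength of order $K$. Weaker synapses, among neurons that share a letter, damp the modes that this strong pathway amplifies (Eq. (20) in Appendix 2).

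For the order $K^{-3}$, each pair of letters labels two groups, each with of order $K$ neurons. The groups are linked by the same pattern, now with synapses of order $K^2$, while the synapses within a group are of order one. The reciprocal connections between groups $(a,b)$ and $(b,a)$ are made unequal. This asymmetry produces oscillations with frequency of order $K^2$, and the synapses within groups damp them at a rate of order $K$ (Eqs. (21)–(24)). Weakening the strong synapses gives the intermediate cases of Eq. (5).

## Discussion

We have determined, up to constant factors, how far evenly distributed inhibition can decorrelate a sparse linear circuit at bounded variance. The number of connections does set a limit that is independent of the number of neurons, but this limit is far below the value reached by random wiring. An admissible circuit that approaches it must be non-normal, must have an oscillation index of order at least $K$, and must use synapses of different strengths.

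The last requirement gives heterogeneity a second role. In Bernacchia and Wang (2013), heterogeneous connections supply and amplify the private fluctuations against which the shared ones are compared. Here the private input is fixed, and heterogeneous recurrent strengths are needed to keep the strongest feedback stable.

Our results describe a limit of the model, and we do not propose the optimal circuits as anatomy. Their strengths are finely tuned, and our constants, including $K_0$, are large. The model also omits transmission delays, which impose a separate ceiling on the feedback (Kadmon et al., 2020).

Some questions remain. Our lower bounds use condition 3, and we do not know whether they hold when a few neurons receive far more inhibition than the rest. We have not treated recurrent excitation, for which the inequality $\operatorname{Tr}A^2\ge0$ used below can fail. For synapses of equal strength, we have only located the optimum between $K^{-2}$ and $K^{-1}$.

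## Appendix 1: Bounds for all admissible circuits

In this section we prove Eqs. (6)–(9) and the bound for equal strengths. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm, and we set $\Lambda=1+J$. The matrix $M$ is nonnegative, with at most $K+1$ nonzero entries per column. Its row sums are at most $\Lambda$, and their mean is at least $\Lambda/\kappa$.

**Correlation and total inhibition.** By the exponential series, every component of $e^{-Mt}\mathbf 1$ is at least $2-e^{\Lambda t}$. Therefore

$$
\frac{\mathbf 1^\dagger Q\mathbf 1}{N^2}\ge2\rho\int_0^{(\log2)/\Lambda}(2-e^{\Lambda t})^2dt=\frac{2\rho}{\Lambda}\Big(4\log2-\frac52\Big)\ge\frac{\rho}{2\Lambda}.
$$

Substituting in Eq. (3) and using $\operatorname{Tr}Q\le NV_0$ gives Eq. (6).

**Eigenvalues.** We use two trace conditions familiar from the inverse eigenvalue problem for nonnegative matrices (Loewy and London, 1978), namely $\operatorname{Tr}M=N$ and $\operatorname{Tr}M^2\ge0$. Since $0<\operatorname{Re}\mu_i\le\Lambda$, they give

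$$
\sum_i\operatorname{Re}\mu_i=N,\qquad \sum_i|\mu_i|^2=2\sum_i(\operatorname{Re}\mu_i)^2-\operatorname{Tr}M^2\le2\Lambda N.\tag{12}
$$

If $A$ is normal, then $\sum_i|\mu_i|^2=\|M\|_F^2$. By the Cauchy–Schwarz inequality this is at least $N\Lambda^2/[\kappa^2(K+1)]$, which proves Eq. (9).

**From eigenvalues to singular values.** Let $n_B(s)$ be the number of singular values of a matrix $B$ that exceed $s$. We use the standard inequality $n_{BB'}(ss')\le n_B(s)+n_{B'}(s')$ (Horn and Johnson, 1991, Section 3.3).

The Lyapunov equation $MP+PM^\dagger=2I$ shows that $H=P^{-1/2}MP^{1/2}$ satisfies

$$
H+H^\dagger=2P^{-1},\qquad\text{and hence}\qquad\operatorname{Tr}P^{-1}=N.\tag{13}
$$

In particular $V\ge1$, because $\operatorname{Tr}P\operatorname{Tr}P^{-1}\ge N^2$.

The next step is in the spirit of Matsaev's estimates, which control an operator by its Hermitian part (Gohberg and Krein, 1970). For $t>0$, Eq. (13) gives $(I+H/t)^\dagger(I+H/t)\succeq I+H^\dagger H/t^2$. We take determinants and use that $H$ is similar to $M$:

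$$
n_H(t)\log2\le\sum_i\log|1+\mu_i/t|^2\le2N\min\Big(\frac1t+\frac{\Lambda}{t^2},\ \frac qt\Big).\tag{14}
$$

The first bound in the minimum follows from Eq. (12), and the second from $|1+\mu/t|\le e^{|\mu|/t}$.

Let $\epsilon>0$. The traces of $P$ and $P^{-1}$ give $n_{P^{1/2}}(\sqrt{V/\epsilon})\le\epsilon N$ and $n_{P^{-1/2}}(1/\sqrt\epsilon)\le\epsilon N$. Since $M=P^{1/2}HP^{-1/2}$,

$$
n_M\big(t\sqrt V/\epsilon\big)\le2\epsilon N+n_H(t).\tag{15}
$$

For $0<s\le\Lambda$ we make two choices, each with $t\sqrt V/\epsilon=s$.

- Take $\epsilon=(V\Lambda/s^2)^{1/3}$ and $t=\sqrt{\Lambda/\epsilon}$. Then $\epsilon\ge1/\Lambda$, so $1/t\le\epsilon$, and Eq. (14) gives $n_H(t)\le6\epsilon N$.
- Take $\epsilon=(q\sqrt V/s)^{1/2}$ and $t=q/\epsilon$. Then Eq. (14) gives $n_H(t)\le3\epsilon N$.

Consequently

$$
n_M(s)\le8N\Big(\frac{V\Lambda}{s^2}\Big)^{1/3},\qquad n_M(s)\le5N\Big(\frac{q\sqrt V}{s}\Big)^{1/2}.\tag{16}
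$$

**Sparseness forces large singular values.** Let $b_j$ be the column sums of $M$, and let $D$ be the positive diagonal matrix with $D_{jj}^2=\min(1,\Lambda/b_j)$. Applying Cauchy–Schwarz to each row gives

$$
\|MD\mathbf x\|^2\le\Lambda\sum_jb_jD_{jj}^2x_j^2\le\Lambda^2\|\mathbf x\|^2.
$$

Applying it to each column gives $\|MD\|_F^2\ge\sum_jb_j\min(b_j,\Lambda)/(K+1)$.

Put $\beta=\Lambda/\kappa$. For every $b\ge0$ we have $b\min(b,\Lambda)\ge\beta b-\beta^2/4$, and the mean of the $b_j$ is at least $\beta$. Also $n_{MD}\le n_M$, because $\|D\|\le1$. Therefore

$$
\frac{3N\Lambda^2}{4\kappa^2(K+1)}\le\|MD\|_F^2\le\int_0^\Lambda2s\,n_M(s)\,ds.\tag{17}
$$

By Eq. (16), the integral is at most $12N\Lambda^2(V/\Lambda)^{1/3}$, and also at most $\frac{20}{3}N\Lambda^2(q\sqrt V/\Lambda)^{1/2}$. These two bounds give Eqs. (7) and (8).

**Equal strengths.** Let $A=\alpha Z$, where $\alpha>0$ and $Z$ has entries 0 and 1. If $Z$ is nilpotent, then $q=1$ and Eq. (8) applies.

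Otherwise, let $\lambda_1,\dots,\lambda_r$ be the nonzero eigenvalues of $Z$. Their product is a nonzero integer, so $\sum|\lambda_i|^2\ge r$ by the inequality of arithmetic and geometric means. Stability gives $\operatorname{Re}\lambda_i>-1/\alpha$. Since $\operatorname{Tr}Z=0$, the positive real parts and the negative real parts have the same total magnitude, which is at most $r/\alpha$. Using $|\lambda_i|\le K$ and $\operatorname{Tr}Z^2\ge0$, we obtain

$$
r\le\sum_i|\lambda_i|^2\le2\sum_i(\operatorname{Re}\lambda_i)^2\le2\Big(K+\frac1\alpha\Big)\frac r\alpha.
$$

Hence $\alpha\le2K+1$ and $J\le K(2K+1)$. In both cases Eq. (6) gives the last statement of the theorem.

**Pearson coefficients.** When $\kappa=1$, the theorem also holds with $R$ replaced by the average of $Q_{ij}/\sqrt{Q_{ii}Q_{jj}}$ over pairs. By Eq. (10), the shared part contributes

$$
\frac{\rho}{\Lambda}\Big(\frac1N\sum_iQ_{ii}^{-1/2}\Big)^2
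$$

to this average, up to a term that vanishes as $N\to\infty$. By convexity this is at least $\rho/(\Lambda V_0)$. It is at most $\rho/\Lambda$, by Eq. (13) and $1/Q_{ii}\le1/P_{ii}\le(P^{-1})_{ii}$. The contribution of the positive definite matrix $P$ is nonnegative in the limit, and it vanishes for copies of a fixed module.

## Appendix 2: Construction of the optimal circuits

In this section we prove the upper bound in Eq. (5). Here $k\ge200$ is an integer, and $c,C$ denote positive absolute constants whose values may change from line to line.

**Removing self-connections.** We call a nonnegative matrix $A$ a *template* if

- all its row sums equal $J$;
- it has at most $8k$ nonzero entries in each row and column;
- its diagonal entries are at most $C$;
- $I+A$ is stable, with $V\le C$.

A template can be turned into an admissible module. Let $\Pi$ be the $m\times m$ matrix with all entries $1/m$, and define

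$$
A'=A\otimes\Pi-\frac{\operatorname{diag}(A)}{m-1}\otimes(I-\Pi).\tag{18}
$$

This matrix is nonnegative, with zero diagonal, row sums $J$, and at most $8km$ nonzero entries per row and column. It is orthogonally similar to the direct sum of $A$ and a diagonal matrix with entries $-A_{ii}/(m-1)$. For large $m$ it is therefore stable, and its noise gain is at most

$$
\frac Cm+\Big(1-\frac{C}{m-1}\Big)^{-1}.
$$

Fix $m$, depending only on $V_0$, so that this is at most $(1+V_0)/2$. The added eigenvalues of $I+A'$ lie in $(0,1]$, so the index $q$ does not increase. If $A$ has real eigenvalues, then $A'$ has $q=1$.

We set $k=\lfloor K/(8m)\rfloor$. By Eq. (10), copies of $A'$ form an admissible circuit once $J$ is large. It therefore suffices to construct templates.

**Operators on pairs of letters.** Consider functions on the $k(k+1)$ ordered pairs $(a,b)$ of distinct letters from an alphabet of size $k+1$. These pairs are the vertices of a Kautz digraph (see Fiol et al., 1984).

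For a function $f$ of one letter, put $(\iota_1f)(a,b)=f(a)$ and $(\iota_2f)(a,b)=f(b)$. The operator $\pi_j=\iota_j^\dagger/k$ averages over the pairs with a given $j$-th letter. Let $F$ be the permutation matrix exchanging $(a,b)$ and $(b,a)$, and define

$$
T_{ij}=\iota_i\,\frac{k\pi_j+\pi_{3-j}}{k+1},\qquad i,j\in\{1,2\}.\tag{19}
$$

These matrices are doubly stochastic, with at most $2k$ nonzero entries per row and column. The diagonal entries of $T_{11}$ and $T_{22}$ are $1/(k+1)$. We abbreviate $T=T_{21}$. Row $(a,b)$ of $T$ has the value $1/(k+1)$ at the $k$ pairs $(b,e)$, and the value $1/[k(k+1)]$ at the $k$ pairs $(e,b)$.

The space of functions is the orthogonal sum of three subspaces, each invariant under $F$ and all the $T_{ij}$.

- $E_0$ consists of the constants. All these operators act on it as the identity.
- $E_1$ consists of the functions $\iota_1f_1+\iota_2f_2$, where $f_1$ and $f_2$ have zero sum. Its dimension is $2k$.
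- $E_2=\ker\pi_1\cap\ker\pi_2$. Every $T_{ij}$ vanishes on it.

For $f$ of zero sum, $\pi_j\iota_jf=f$ and $\pi_j\iota_{3-j}f=-f/k$. Thus $T_{ij}$ sends $\iota_jf$ to $(1-1/k)\iota_if$ and annihilates $\iota_{3-j}f$, while $F$ exchanges $f_1$ and $f_2$. Moreover,

$$
\|\iota_1f_1+\iota_2f_2\|^2=k\|f_1\|^2+k\|f_2\|^2-2f_1^\dagger f_2.
$$

Operator norms on $E_1$ may therefore be computed in the coordinates $(f_1,f_2)$, up to a factor $C$.

**A template with real eigenvalues.** Let

$$
A=k^2T+k(T_{11}+T_{22}).\tag{20}
$$

Then $J=k^2+2k$, and the diagonal entries are less than 3. The matrix $M$ acts as $1+J$ on $E_0$, as the identity on $E_2$, and as

$$
\begin{pmatrix}k&0\\k(k-1)&k\end{pmatrix}
$$

on $E_1$. Its eigenvalues are real and positive. On $E_1$ we have $\|e^{-Mt}\|\le C(1+k^2t)e^{-kt}$, and the square of this bound has integral at most $Ck$. Summing over the three subspaces gives $\operatorname{Tr}P\le Ck^2$, so $V\le C$.

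**An oscillating template.** Choose a parameter $L$ with $200k\le L\le k^2$, and let

$$
\Xi=\frac15\begin{pmatrix}3&2\\2&3\end{pmatrix},\qquad\Theta=\frac1{40}\begin{pmatrix}0&-8\\1&0\end{pmatrix}.\tag{21}
$$

We will use three properties of these matrices: $\Xi$ has eigenvalues $1$ and $1/5$; $\Theta^2=-I/200$; and $\Xi\Theta$ has the distinct negative eigenvalues $-1/50$ and $-1/20$.

A *group* is a pair of letters together with one of two types, so there are $n=2k(k+1)$ groups. Define the $n\times n$ matrices

$$
X=kL\,T\otimes\Xi,\qquad Y=L\,(F-T)\otimes\Theta,\qquad W=X+Y+kI.\tag{22}
$$

The diagonal, the row sums and the column sums of $Y$ vanish. All row and column sums of $W$ equal $w=k(L+1)$.

From the entries of $T$ we find $|Y_{hg}|\le X_{hg}/2$ when the groups $h$ and $g$ have reversed letters and different types, and $|Y_{hg}|\le X_{hg}/(2k)$ otherwise. Thus $W\ge X/2$ entrywise. Also $W_{gg}\le2k$, and all entries of $W$ are at most $CL$.

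We now pass to a weighted version of the line digraph (Fiol et al., 1984). The neurons are the pairs $(h,g)$ with $h\ne g$ and $X_{hg}>0$. Neuron $(h,g)$ belongs to group $g$, and it inhibits groups $g$ and $h$. Each group has $4k-1$ neurons, so $N=n(4k-1)$.

Put $\sigma_{hg}=Y_{hg}/W_{hg}$. Then $|\sigma_{hg}|\le1$, and $|\sigma_{hg}|\le1/k$ for all but one neuron in each group. For an activity vector $\mathbf x$ define

$$
u_g=\frac{\sum_{h\ne g}W_{hg}x_{hg}}{w-W_{gg}},\qquad y_h=\sum_{g\ne h}W_{hg}x_{hg}+W_{hh}u_h.\tag{23}
$$

Here $u_g$ is a weighted mean of the activity in group $g$, and $y_h$ is the pooled input to group $h$. The template is

$$
(A\mathbf x)_{hg}=\Big(1+\frac kw\sigma_{hg}\Big)y_g+k(1-\sigma_{hg})\,u_g.\tag{24}
$$

It is nonnegative, its row sums are $J=w+k\ge kL$, and it has at most $2(4k-1)$ nonzero entries per row and column. A neuron acts on itself only through $u_g$. Its weight in $u_g$ is at most $C/k$, and the total coefficient of $u_g$ is at most $6k$. Hence the diagonal is bounded. It remains to prove stability and to bound $q$ and $V$.

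**Reduction to the groups.** Write Eq. (23) as $u=\mathcal U\mathbf x$ and $y=\mathcal Y\mathbf x$. For a function $\phi$ on groups, put $(U\phi)_{hg}=\phi_g$ and $(S\phi)_{hg}=\sigma_{hg}\phi_g$. Then $A\mathbf x=U(y+ku)+kS(y/w-u)$. Because $Y$ has zero diagonal and zero column sums,

$$
\mathcal UU=I,\qquad\mathcal US=0,\qquad\mathcal YU=W,\qquad\mathcal YS=Y.\tag{25}
$$

With $\gamma=1+k/w\in[1,2]$, it follows that

$$
\mathcal UA\mathbf x=ku+y,\qquad\mathcal YA\mathbf x=k(X+kI)u+(X+kI+\gamma Y)y.\tag{26}
$$

Since $A$ factors through the map $\mathbf x\mapsto(u,y/k)$, its nonzero eigenvalues are those of

$$
\begin{pmatrix}kI&kI\\X+kI&X+kI+\gamma Y\end{pmatrix}.
$$

The sum of their moduli is at most the sum of the singular values of this matrix (Horn and Johnson, 1991, Section 3.3). That sum is at most $Ck^2L$, because $X$ has norm $kL$ and rank at most $2(k+1)$, while $\|Y\|\le CL$. Dividing by $N$, we obtain an absolute constant $C_1$ such that

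$$
q\le C_1L/k.\tag{27}
$$

Next we solve $(z+A)\mathbf x=\boldsymbol\xi$ for $\operatorname{Re}z\ge1$. Define

$$
\chi=\frac{z}{z+k},\qquad\zeta=z+k\chi=\chi(z+2k),\qquad\Phi=\zeta I+\gamma Y+\chi X.\tag{28}
$$

Applying $\mathcal U$ and $\mathcal Y$ to the equation and using Eq. (26), we find

$$
\begin{aligned}
\Phi y&=\mathcal Y\boldsymbol\xi-\frac{k}{z+k}(X+kI)\,\mathcal U\boldsymbol\xi,\qquad u=\frac{\mathcal U\boldsymbol\xi-y}{z+k},\\
\mathbf x&=Uu+\frac1z\Big[(I-U\mathcal U)\boldsymbol\xi-kS\Big(\frac yw-u\Big)\Big].
\end{aligned}\tag{29}
$$

We show below that $\Phi$ is invertible whenever $\operatorname{Re}z\ge1$. Then $\boldsymbol\xi=0$ forces $\mathbf x=0$, which proves that $I+A$ is stable.

**The noise gain.** The bounds on $W$ and $\sigma$ give

$$
\|U\|\le C\sqrt k,\qquad\|S\|\le C,\qquad\|\mathcal U\|\le C/\sqrt k,\qquad\|\mathcal Y\|\le CL\sqrt k.
$$

Let $\Psi=\|\Phi^{-1}\|_F$, and replace $\boldsymbol\xi$ by the identity matrix in Eq. (29). We obtain in turn

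$$
\|y\|_F\le CL\sqrt k\,\Psi,\qquad\|u\|_F\le\frac{C\sqrt k\,(1+L\Psi)}{|z+k|},
$$

$$
\|(z+A)^{-1}\|_F\le C\Big(\sqrt k+\frac{k}{|z|}\Big)\|u\|_F+\frac{C}{|z|}\Big(\sqrt N+\frac{\|y\|_F}{L}\Big).
$$

Since $N\ge k^3$, these combine to give

$$
\frac{\|(z+A)^{-1}\|_F}{\sqrt N}\le C\Big(1+\frac{L\Psi}{k}\Big)\Big(\frac{\sqrt k}{|z+k|}+\frac1{|z|}\Big).\tag{30}
$$

By Parseval's identity, $\pi V$ is the integral of the square of the left side along the line $z=1+i\nu$. We divide this line into a *low range*, $|z|\le L/100$, and a *high range*, $|z|>L/100$. We will prove

$$
\|\Phi^{-1}\|\le C/L\ \text{ in the low range},\qquad\int_{\rm high}\Psi^2\,d\nu\le Ck.\tag{31}
$$

These estimates imply $V\le C$. Indeed, the square of the last factor in Eq. (30) has integral at most $C$ over the whole line. In the low range $L\Psi/k\le C$, because $n\le Ck^2$. In the high range the square of the last factor is at most $Ck/L^2$, so the term containing $\Psi$ contributes at most $(C/k)\int_{\rm high}\Psi^2d\nu\le C$.

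**Estimates on the three subspaces.** It remains to prove the invertibility of $\Phi$ and Eq. (31). For $\operatorname{Re}z\ge1$,

$$
\frac1{k+1}\le|\chi|\le1,\qquad\operatorname{Re}\zeta\ge1,\qquad|\zeta-z|\le k,\qquad|\zeta|\ge|z|.
$$

In the low range $|\zeta|\le L/50$. In the high range $|z|\ge2k$, so $|\chi-1|\le1/2$ and $\operatorname{Re}\zeta\ge k/2$. We treat separately the orthogonal invariant subspaces $E_j\otimes\mathbb C^2$.

*The subspace $E_0$.* Here $\Phi=\chi(z+2k+kL\,\Xi)$. This matrix is normal, and its eigenvalues have modulus at least $\max(|z|,L/10)$. It is therefore invertible, satisfies the bound in the low range, and has $\int_{\rm high}\|\Phi^{-1}\|^2d\nu\le C$.

*The subspace $E_2$.* Here $\Phi=\zeta+\gamma L\,F\otimes\Theta$. It is diagonalized by a matrix with condition number at most $C$. Its eigenvalues are $\zeta\pm i\omega$, where

$$
\omega=\gamma L/\sqrt{200}\in[L/15,\,L/7].
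$$

They have positive real part. Their modulus is at least $cL$ in the low range, and at least $c(k+|\nu\pm\omega|)$ in the high range. The bound in the low range follows, and $\int_{\rm high}\|\Phi^{-1}\|^2d\nu\le C/k$.

*The subspace $E_1$.* In the coordinates $(f_1,f_2)$,

$$
\Phi=\begin{pmatrix}\zeta&B_1\\B_2&\zeta\end{pmatrix},\qquad B_1=\gamma L\Theta,\qquad B_2=\frac{B_1}{k}+(k-1)L\chi\,\Xi.
$$

Multiplying by the same matrix with the signs of $B_1$ and $B_2$ reversed gives a block diagonal matrix, with blocks $\zeta^2-B_1B_2$ and $\zeta^2-B_2B_1$. The two blocks are conjugate through $\Theta$. The second is diagonalized by the eigenvectors of the fixed matrix $\Xi\Theta$, and its eigenvalues are

$$
\Delta=\zeta^2+\frac{\omega^2}{k}+\Omega^2\chi,\qquad\Omega^2=\frac{\gamma(k-1)L^2}{50}\ \text{ or }\ \frac{\gamma(k-1)L^2}{20}.\tag{32}
$$

Both values of $\Omega$ are of order $L\sqrt k$ and are at least $L$. By Eq. (28),

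$$
\frac\Delta\zeta=\zeta+\frac{\omega^2}{k\zeta}+\frac{\Omega^2}{z+2k}.\tag{33}
$$

Each term on the right has positive real part, so $\Delta\ne0$ and $\Phi$ is invertible. Since $L\le2kL|\chi|$, we also have

$$
\|\Phi^{-1}\|\le C\big(|\zeta|+kL|\chi|\big)\max|\Delta|^{-1},\tag{34}
$$

where the maximum is over the two values of $\Omega$.

In the low range, $\Omega^2|\chi|\ge L^2/51$ and $|\zeta|^2+\omega^2/k\le L^2/1000$. Hence $|\Delta|\ge\Omega^2|\chi|/2$, and Eq. (34) gives $\|\Phi^{-1}\|\le CkL/\Omega^2\le C/L$.

In the high range we claim that

$$
|\Delta|\ge c\,(|\nu|+\Omega)\big(k+\big||\nu|-\Omega\big|\big).\tag{35}
$$

If $|\nu|\le\Omega/4$, then $|\zeta|\le\Omega/3$ and $|\chi|\ge1/2$. Eq. (32) gives $|\Delta|\ge\Omega^2/3$, which suffices.

If $|\nu|>\Omega/4$, the real part of Eq. (33) is at least $k/2$. Its imaginary part differs from $\nu-\Omega^2/\nu$ by at most

$$
k+\frac{\omega^2}{k|\zeta|}+\frac{\Omega^2(2k+1)^2}{|\nu|^3}\le Ck,
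$$

where we used $k\le L\le k^2$ and $\Omega\ge L$. Since $|\nu-\Omega^2/\nu|\ge\big||\nu|-\Omega\big|$, we obtain $|\Delta/\zeta|\ge c\big(k+\big||\nu|-\Omega\big|\big)$. Together with $|\zeta|\ge(|\nu|+\Omega)/5$, this proves Eq. (35).

Now $|\zeta|+kL\le C\sqrt k\,(|\nu|+\Omega)$. Eqs. (34) and (35) therefore give

$$
\|\Phi^{-1}\|\le\max\frac{C\sqrt k}{k+\big||\nu|-\Omega\big|},\qquad\int_{\rm high}\|\Phi^{-1}\|^2d\nu\le C.
$$

The subspaces $E_0\otimes\mathbb C^2$, $E_1\otimes\mathbb C^2$ and $E_2\otimes\mathbb C^2$ have dimensions $2$, $4k$ and at most $2k^2$. Adding their contributions,

$$
\int_{\rm high}\Psi^2d\nu\le C\Big(2+4k+\frac{2k^2}{k}\Big)\le Ck.
$$

This proves Eq. (31), so Eq. (24) defines a template.

**Choice of parameters.** If $q_0<200C_1$, we use the template of Eq. (20). The resulting circuit has $q=1$ and $J\ge k^2$. Otherwise we use Eq. (24) with $L=\min(q_0k/C_1,\,k^2)$. Then $q\le q_0$ by Eq. (27), and $J\ge kL$. In both cases $J\ge ck^2\min(q_0,k)$. Since $k=\lfloor K/(8m)\rfloor$, Eq. (11) gives the upper bound in Eq. (5). This completes the proof of the theorem.
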